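# Limits of Disturbance-Robust Backup Control Barrier Functions: Tubes and Horizons of Memoryless Backup Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disturbance-robust backup control barrier functions certify a state by fitting a tube around its nominal backup flow inside the safe set. We ask what the best backup law and the best tube can achieve. Consider any control affine system with additive disturbances in a ball of radius $\xi$, and any time-invariant state feedback backup law with closed-loop speed at most $V$, where $V>\xi$. We show that covering a distance $\ell$ with a tube of radius $\delta$ needs a horizon that grows like $(1-\xi/V)^{-\ell/\delta}$. With arbitrary convex cross sections, the horizon must grow by a factor $(V+\xi)/(V-\xi)$ per unavoidable turn. Our main result is a converse for smooth, fully actuated systems of dimension at least two that can realize every velocity of norm at most $V$. There, any slower smooth flow into an ellipsoid can be approximated on compact sets by a smooth memoryless law under which disturbances alter almost nothing but timing. For these systems both exponential rates are exact, and arbitrarily thin tubes valid for all time exist without any contraction assumption. For the double integrator, the largest approach speed that any memoryless law can certify with a uniform norm ball tube is finite and equals $\exp((1+o(1))/(2\xi))$ as $\xi\to0$.

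## I. Introduction

*Control barrier functions (CBFs)* [1] keep a system inside a controlled invariant set. When inputs are bounded, the *backup set method* [2] supplies such a set implicitly, as the states that a fixed backup law steers safely to a small invariant set. Van Wijk, Coogan, Molnar, Majji and Hobbs [3] made this construction robust to bounded disturbances by surrounding the nominal backup flow with a tube of norm balls. They observed a trade-off. A longer horizon should certify more states, but their Gronwall tube widens so quickly that the certified set eventually shrinks. They suggested contraction as a remedy. This leaves open whether the trade-off comes from the bound, from the backup law, or from the method.

Later work treats uncertainty estimators [4], output feedback [5] and parameter adaptation [6], and interval enclosures are available for mixed-monotone systems [7]. These are sufficient conditions for a given backup law. Methods for choosing the law [8], [9] enlarge the certified set but do not bound what is achievable. Tube model predictive control [10], gatekeeper [11] and integral sliding modes [12] obtain thin tubes by storing a reference or an internal state, which the backup law of [3] cannot do. To our knowledge, the best tube attainable without memory has not been determined.

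The main contribution of this work is to identify timing as the obstruction. A memoryless law cannot distinguish a delayed trajectory from a punctual one, so every tube must contain an arc of the nominal flow. This gives exponential lower bounds on the horizon for all systems with bounded closed-loop speed (Theorem 1). For fully actuated systems that can move in every direction faster than the disturbance, in dimension at least two, we prove that this arc is the *only* obstruction under a speed limit (Theorem 2). Matching upper bounds follow (Theorems 3 and 4). We then treat the underactuated double integrator of [3], where no memoryless law and no valid uniform bound removes the trade-off (Theorem 5).

Several ingredients are borrowed. Drift in timing is familiar from shadowing theory [13] and transverse contraction [14]. Our construction combines corrugation, as in convex integration [15], with pinning by a rapidly oscillating potential [16]. Patchy feedback [17] also follows chosen paths without memory, but with discontinuous laws.

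## II. Preliminaries

### A. Disturbance-Robust Backup Control Barrier Functions

Consider
$$\dot x=f(x)+g(x)u+d,\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\quad \|d\|\le\xi, \tag{1}$$
with $f,g$ locally Lipschitz, $d$ piecewise continuous, $\xi>0$, and the Euclidean norm. Let $\mathcal C_{\rm S}$ be the safe set. A *backup pair* is a locally Lipschitz law $u_{\rm b}:\mathbb R^n\to\mathcal U$ together with a set $\mathcal C_{\rm B}\subseteq\mathcal C_{\rm S}$ that it keeps forward invariant for every admissible $d$. The law is *memoryless*: it depends only on the current state. Write $f_{\rm cl}=f+gu_{\rm b}$. The closed-loop flow is $\phi^d(\tau,x)$, and the nominal flow, with $d=0$, is $\phi^n(\tau,x)$. Flows are assumed to exist on the intervals considered.

In [3], $\mathcal C_{\rm S}=\{h\ge0\}$ and $\mathcal C_{\rm B}=\{h_{\rm b}\ge0\}$, where $h,h_{\rm b}$ have Lipschitz constants $\mathcal L_h,\mathcal L_{h_{\rm b}}$. Given a bound
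$$\|\phi^d(\tau,x)-\phi^n(\tau,x)\|\le\delta_{\max}(\tau)\quad\text{for all }x\in\mathcal C_{\rm S}\text{ and admissible }d, \tag{2}$$
the certified set for horizon $T$ is
$$\mathcal C_{\rm I}=\left\{x\ \middle|\ \begin{array}{l}h(\phi^n(\tau,x))\ge\mathcal L_h\delta_{\max}(\tau)\ \ \forall\tau\in[0,T],\\ h_{\rm b}(\phi^n(T,x))\ge\mathcal L_{h_{\rm b}}\delta_{\max}(T)\end{array}\right\}. \tag{3}$$
The backup law keeps every state of $\mathcal C_{\rm I}$ safe for all time [3, Thm. 2].

### B. Tube Certificates

Let $\mathcal R(\tau,x)$ be the set of all $\phi^d(\tau,x)$ with $d$ admissible. A *certificate* for $x$ with horizon $T$ is a family of sets $\mathcal T_\tau$ with
$$\mathcal R(\tau,x)\subseteq\mathcal T_\tau\subseteq\mathcal C_{\rm S}\quad(0\le\tau\le T),\qquad \mathcal T_T\subseteq\mathcal C_{\rm B}.$$
It is a *convex certificate* if every $\mathcal T_\tau$ is convex, which covers boxes, ellipsoids and zonotopes. It is a *$\delta$-certificate* if every $\mathcal T_\tau$ is a ball about $\phi^n(\tau,x)$ of radius at most $\delta$. Each state in (3) has a $\delta$-certificate with $\delta=\sup_{\tau\le T}\delta_{\max}(\tau)$.

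Fix a region $\mathcal G\subseteq\mathcal C_{\rm S}$ in which backup sets must lie. We use three geometric quantities:

- $\ell(x)$ is the infimum of the lengths of paths in $\mathcal C_{\rm S}$ from $x$ to $\mathcal G$.
- $N(x)$ is the least number of segments in a polygonal such path.
- $R_0(x)$ is the distance from $x$ to the complement of $\mathcal C_{\rm S}$.

Finally, $V>\xi$ denotes a speed limit. When $\mathcal C_{\rm S}$ and $\mathcal U$ are bounded, a single $V$ bounds $\|f_{\rm cl}\|$ on $\mathcal C_{\rm S}$ for all laws. Set
$$a=\frac{\xi}{V},\qquad \kappa=\ln\frac1{1-a},\qquad \rho=\frac{1+a}{1-a}.$$

## III. Tubes of Memoryless Backup Laws

### A. Lower Bounds

A disturbance parallel to the flow changes only its pace.

**Lemma 1.** *Let $|c-1|\le a$, and suppose $\|f_{\rm cl}(\phi^n(t,x))\|\le V$ for $t\le c\tau$. Then $\phi^n(c\tau,x)\in\mathcal R(\tau,x)$.*

*Proof.* The curve $z(t)=\phi^n(ct,x)$ solves $\dot z=f_{\rm cl}(z)+d$ with $d=(c-1)f_{\rm cl}(z)$, and $\|d\|\le\xi$. ∎

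**Theorem 1.** *Take any backup pair for (1) with $\mathcal C_{\rm B}\subseteq\mathcal G$ and $\|f_{\rm cl}\|\le V$ on $\mathcal C_{\rm S}$. Suppose $x$ has a certificate with horizon $T$.*

*(i) If it is a $\delta$-certificate and $\ell(x)\ge\delta/\kappa$, then*
$$T\ge\frac{\delta}{e\kappa V}\,e^{\kappa\ell(x)/\delta}. \tag{4}$$

*(ii) If it is convex and $N(x)\ge2$, then*
$$T\ge\frac{R_0(x)}{V-\xi}\,\rho^{N(x)-2}. \tag{5}$$

*(iii) If $\|\phi^d(\tau,x)-\phi^n(\tau,x)\|\le(\delta/\xi)\sup_t\|d(t)\|$ for all admissible $d$ and $\tau\le T$, then $\ell(x)\le2V\delta/\xi$, whatever the horizon.*

*Proof.* The nominal trajectory $z(t)=\phi^n(t,x)$ stays in $\mathcal C_{\rm S}$ forever, so Lemma 1 applies. In particular $z(t_0)\in\mathcal C_{\rm B}$ for $t_0=(1-a)T$.

(i) Put $t_j=(1-a)^jt_0$. The ball $\mathcal T_{t_j}$ has center $z(t_j)$ and contains $z(t_{j+1})$. The segment between these points is therefore safe and has length at most $\delta$. Following $z$ until $t_j$ and then $j$ such segments gives $\ell(x)\le Vt_j+j\delta$. For $j=\lfloor\ell(x)/\delta-1/\kappa\rfloor$ this yields $t_j\ge\delta/(\kappa V)$. Since $T=e^{\kappa(j+1)}t_j$, (4) follows.

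(ii) Put $t_j=\rho^{-j}t_0$. Both $z(t_j)$ and $z(t_{j+1})$ lie in $\mathcal R(t_j/(1+a),x)$, so the segment between them is safe. If $Vt_{N-2}<R_0(x)$, the segment from $x$ to $z(t_{N-2})$ is also safe. This would give a path with $N-1$ segments. Hence $Vt_{N-2}\ge R_0(x)$, which is (5).

(iii) We may assume that $x$ is not an equilibrium, so $v(t)=\|\dot z(t)\|>0$. Let $\gamma=\delta/\xi$ and $I(t)=\int_0^t v^{-1}$. A disturbance of norm $\zeta$ along the flow produces the trajectory $z(s(t))$ with $\dot s=1+\zeta/v(s)$. Thus $s(t)=t+\zeta I(t)+o(\zeta)$, and letting $\zeta\to0$ gives $vI\le\gamma$ on $[0,T]$. Equivalently, $I\le\gamma\dot I$. Because $I(\gamma)\ge\gamma/V$, we get $v(t)\le\gamma/I(t)\le Ve^{1-t/\gamma}$ for $\gamma\le t\le T$. Therefore $\int_0^Tv\le2\gamma V$. ∎

The Gronwall and contraction bounds of [3] are proportional to the disturbance size, so part (iii) applies to both. For a given tube radius, their range is finite.

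**Remark 1.** Long range also forces high gain. Let $\mathcal C_{\rm S}$ have diameter $D$, let $L\ge\xi/D$ be a Lipschitz constant of $f_{\rm cl}$, and let $t_{\rm B}$ be the time at which $z$ enters $\mathcal C_{\rm B}$. The points $z_k=z(k/L)$ with $k/L<t_{\rm B}$ are more than $\xi/(2L)$ apart. Otherwise, for some $j<k$, the curve $z(t)+(Lt-k+1)(z_j-z_k)$ on $[(k-1)/L,k/L]$ is a disturbed trajectory, and the disturbance can return the state to $z_j\notin\mathcal C_{\rm B}$ forever. Comparing volumes gives $t_{\rm B}\le(5LD/\xi)^n/L$. The proofs of (4) and (5) also bound $t_{\rm B}/(1-a)$ from below, so for fixed $n$ and $D$ the constant $L$ must grow exponentially as well.

### B. Removing Everything but the Timing Error

We now show that Lemma 1 can be the only effect of the disturbance.

**Assumption 1.** *We have $n\ge2$, the functions $f,g$ are smooth, $g(x)$ is invertible, and $g(x)^{-1}(v-f(x))\in\mathcal U$ whenever $\|v\|\le V$.*

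Under this assumption, every smooth field $F$ with $\|F\|\le V$ equals $f_{\rm cl}$ for a smooth admissible law. Only a neighborhood of the trajectories considered will matter.

Fix $Q\succeq I$ and write $\nu(x)=\sqrt{x^\top Qx}$ and $\mathcal E_r=\{\nu\le r\}$. Then $\|x\|\le\nu(x)$ and $\|\nabla\nu\|\ge1$. A flow *stopped at* a set is held constant once it reaches that set.

The first lemma cuts fine grooves along a flow, which prevents disturbances from moving the state sideways.

**Lemma 2.** *Let $n\ge2$, let $\mathcal A\supset\mathcal E_{3r}$ be open, and let $Y$ be a smooth field on $\mathcal A\setminus\{0\}$ with $\|Y\|\ge V$. Suppose that $Y=-V\nabla\nu/\|\nabla\nu\|$ on $\mathcal E_{3r}\setminus\{0\}$ and that all trajectories of $Y$ reach $\mathcal E_{2r}$. Let $\psi_Y$ be the flow stopped at $\mathcal E_{2r}$, and let $S_Y$ bound the stopping time on a compact set $K\subset\mathcal A$.*

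*For any $\xi'\in(\xi,V]$ and $b\in(0,r)$, there is a smooth field $F$ on $\mathcal A$ with $\|F\|\le\|Y\|$, and with $\|F-Y\|\le2\xi'$ outside $\mathcal E_b$, such that $\dot x=F(x)+d$ keeps $\mathcal E_r$ robustly invariant. Moreover, whenever $x\in K$ and $\sup\|d\|\le\zeta\le\xi$:*

*(a) for each $\tau\ge0$ there is $c$ with $|c-1|\le\zeta/V$ and $\|\phi^d(\tau,x)-\psi_Y(c\tau,x)\|\le6r$;*

*(b) $\phi^d(\tau,x)\in\mathcal E_b$ for all $\tau\ge(VS_Y+3r)/(V-\xi)$.*

*Proof.* *Construction.* Each trajectory of $Y$ crosses $\Sigma=\partial\mathcal E_{2r}$ exactly once, transversally. Let $y(x)\in\Sigma$ be the crossing point and $\sigma(x)$ the signed time since the crossing. Then $(\sigma,y)$ are smooth coordinates on $\mathcal A\setminus\{0\}$, with $\nabla\sigma\cdot Y=1$ and $\ker Dy=\operatorname{span}Y$.

Choose a closed cap $\Gamma\subset\Sigma$ of diameter at most $\mu$, and stereographic coordinates $q_1,\dots,q_{n-1}$ on $\Sigma$ with pole in the interior of $\Gamma$. Let $\chi_0$ be a smooth cutoff on $\Sigma$ that vanishes near the pole and equals 1 outside $\Gamma$. Let $\chi_1$ be a smooth cutoff that vanishes on $\mathcal E_r$ and equals 1 outside $\mathcal E_{2r}$. With $\hat Y=Y/\|Y\|$ and $M$ large, define
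$$P=\frac{\chi_1\,\chi_0(y)}{M}\sum_{i=1}^{n-1}\cos\big(M^2q_i(y)\big),\qquad \Lambda=\|\hat Y-\nabla P\|,$$
$$F=(\|Y\|-\xi')\hat Y+\xi'\,\frac{\hat Y-\nabla P}{\Lambda}.$$
The product $\hat Y\cdot\nabla P$ is zero outside $\mathcal E_{2r}$ and $O(1/M)$ inside. Hence $\Lambda\ge1$ outside and $\Lambda\ge1-O(1/M)$ inside. Multiply $F$ by a cutoff within $\mathcal E_{b/2}$ to make it smooth at the origin. Both norm bounds follow from the formula.

Below, $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly in $x\in K$ and $d$, by taking first $\mu$ small and then $M$ large.

*Basic inequalities.* Let $K'\subset\mathcal A$ be a compact neighborhood of $\mathcal E_{3r}$ and of all stopped trajectories from $K$. Follow a disturbed trajectory from $K\setminus\mathcal E_{2r}$ until it meets $\mathcal E_{2r}$ or $\partial K'$, or until time $(S_Y+1)/(1-a)$, whichever comes first. Its speed is bounded independently of $\mu$ and $M$, and
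$$\hat Y\cdot\dot x-\dot P\ge\|Y\|-\zeta+(\xi'-\xi)(\Lambda-1),\qquad \hat Y\cdot\dot x\le\|Y\|+\zeta. \tag{6}$$
The first inequality uses $(\hat Y-\nabla P)\cdot F=\|Y\|-\xi'+\xi'\Lambda$ and $(\hat Y-\nabla P)\cdot d\ge-\zeta\Lambda$. Subtracting gives $(\xi'-\xi)(\Lambda-1)\le2\xi-\dot P$. Since $|P|\le n/M$ and $\|\nabla P\|\le\Lambda$, the integral $\int\|\nabla P\|\,dt$ is bounded independently of $\mu$ and $M$.

*Sideways motion.* On any time interval where $y\notin\Gamma$,
$$\nabla P=-M\sum_i\sin(M^2q_i)\,\nabla(q_i\circ y).$$
By compactness, the gradients in this sum are bounded and uniformly linearly independent, with constants depending on $\mu$. Hence $\int|\sin(M^2q_i)|\,dt\le C_\mu/M$ on that interval. The identity
$$\frac{d}{dt}\left(\frac{q_i}2-\frac{\sin(2M^2q_i)}{4M^2}\right)=\sin^2(M^2q_i)\,\dot q_i$$
then shows that $q_i$ changes by at most $C'_\mu/M$. Splitting $[0,t]$ at the first and last visits of $y$ to $\Gamma$ gives
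$$\|y(t)-y(0)\|\le\mu+C''_\mu/M=o(1). \tag{7}$$

*Timing.* The vector $\hat Y/\|Y\|-\nabla\sigma$ is orthogonal to $Y$. It therefore equals $Dy^\top w$ for a smooth field $w$ independent of $\mu$ and $M$. Integration by parts and (7) give $\int w\cdot\dot y\,dt=o(1)$. Likewise $\int\dot P/\|Y\|\,dt=O(1/M)$. Dividing (6) by $\|Y\|$ and integrating yields
$$|\sigma(t)-\sigma(0)-t|\le\zeta t/V+o(1). \tag{8}$$
By (7) and (8), the state is within $o(1)$ of $\psi_Y(ct,x)$ for some $c$ with $|c-1|\le\zeta/V$. It thus never meets $\partial K'$, and it reaches $\mathcal E_{2r}$ at a time $t_e\le S_Y/(1-a)+o(1)$. For $x\in\mathcal E_{2r}$, set $t_e=0$.

*Arrival.* On $\mathcal E_{3r}\setminus\mathcal E_{b/2}$, the computation behind (6) gives $\hat Y\cdot\dot x-\dot P\ge V-\xi-O(1/M)$. The function $W=\nu+\|\nabla\nu\|P$ therefore satisfies
$$W=\nu+O(1/M),\qquad \dot W\le-(V-\xi)+O(1/M).$$
So after $t_e$ the state stays in $\mathcal E_{3r}$ and reaches $\mathcal E_b$ within time $2r/(V-\xi)+o(1)$. On $\partial\mathcal E_r$ and $\partial\mathcal E_b$ we have $F=Y$ and $\dot\nu<0$, so both sets are robustly invariant. This proves (b).

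For $\tau\ge t_e$, take $c=1+\zeta/V$. By (8) at $t_e$, the point $\psi_Y(c\tau,x)$ is within $o(1)$ of $\mathcal E_{2r}$. Its distance from the state is at most $5r+o(1)$, which completes (a). ∎

Lemma 2 needs a fast flow. The next lemma lets a state move at full speed while making slow progress.

**Lemma 3.** *Let $n\ge2$, and let $X$ be a smooth field on $\mathbb R^n$ with $\|X\|<V$ and $\nabla\nu\cdot X<0$ on $\partial\mathcal E_{4r}$. Let $\psi$ be its flow stopped at $\mathcal E_{4r}$, and let $\mathcal A$ be the open set of states that reach $\mathcal E_{4r}$. Let $S$ bound the stopping time on a compact $K\subset\mathcal A$. Then there is a field $Y$ as in Lemma 2 with $\|Y\|=V$, $S_Y\le S+3r/V$, and*
$$\|\psi_Y(s,x)-\psi(s,x)\|\le9r\qquad(s\ge0,\ x\in K).$$

*Proof.* Use coordinates $(\theta,y)$, where $y\in\partial\mathcal E_{4r}$ is the crossing point of the $X$-trajectory and $\theta$ is the signed time since the crossing. Choose two smooth tangent fields $Z_1,Z_2$ on $\partial\mathcal E_{4r}$ with no common zero. On a sphere, the gradients of two coordinate functions will do. Extend them independently of $\theta$, so that $\nabla\theta\cdot Z_i=0$. Consider
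$$m(x,\alpha)=\frac1{2\pi}\int_0^{2\pi}\|X+\alpha(Z_1\cos\varphi+Z_2\sin\varphi)\|\,d\varphi.$$
The vector inside the norm never vanishes, so $m$ is smooth. It is convex and unbounded in $\alpha$, and $m(x,0)<V$. Hence $m=V$ has a unique positive root $\alpha(x)$. At this root $\partial_\alpha m>0$, so $\alpha$ is smooth. For small $\eta>0$, set
$$\tilde Y=X+\alpha\big(Z_1\cos(\theta/\eta)+Z_2\sin(\theta/\eta)\big),\qquad Y=V\tilde Y/\|\tilde Y\|.$$

The coordinate $\theta$ increases along $Y$, and every trajectory reaches $\theta=0$. Parametrize trajectories by $\theta$. Both $dy/d\theta$ and $dt/d\theta-1=\|\tilde Y\|/V-1$ have the form $G(\theta,y,\theta/\eta)$, where $G$ is smooth and is periodic with mean zero in its last argument. If $\tilde G$ is a periodic primitive in that argument, then $\frac{d}{d\theta}(\eta\tilde G)=G+O(\eta)$. Thus $y$ and $t-\theta$ change by $O(\eta)$, uniformly on $-S\le\theta\le0$. Up to $\partial\mathcal E_{4r}$, the trajectories of $X$ and $Y$ from $K$ and their arrival times therefore differ by $O(\eta)$. Fix a small $\eta$.

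On $\partial\mathcal E_{4r}$ we have $\nabla\nu\cdot\tilde Y<0$. In a thin shell just inside this boundary, interpolate smoothly and convexly from $\tilde Y$ to $-\nabla\nu$. Use $-\nabla\nu$ further inside, and normalize to speed $V$. Then $\nu$ decreases along $Y$ in $\mathcal E_{4r}$, at rate at least $V$ past the shell. The time spent in the shell tends to zero with its thickness, which gives the bound on $S_Y$. Once either trajectory reaches $\mathcal E_{4r}$, both remain within $O(\eta)$ of this set, whose diameter is at most $8r$. ∎

We can now state the main result.

**Theorem 2.** *Let Assumption 1 hold. Let $X$ be a smooth field with $\|X\|<V$ that points strictly inward on $\partial\mathcal E_\varepsilon$, and let $\psi$ be its flow stopped at $\mathcal E_\varepsilon$. Suppose all states of a compact set $K$ reach $\mathcal E_\varepsilon$ within time $S$.*

*For any $b\in(0,\varepsilon/4)$, there is a smooth memoryless law with $\|f_{\rm cl}\|\le V$ that keeps $\mathcal E_{\varepsilon/4}$ robustly invariant and satisfies, for all $x\in K$ and $\tau\ge0$,*
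$$\|\phi^n(\tau,x)-\psi(\tau,x)\|\le4\varepsilon, \tag{9}$$
$$d_{\rm H}\big(\mathcal R(\tau,x),\ \{\psi(c\tau,x):|c-1|\le a\}\big)\le4\varepsilon, \tag{10}$$
*where $d_{\rm H}$ is the Hausdorff distance. Moreover, $\mathcal R(\tau,x)\subseteq\mathcal E_b$ for $\tau\ge(VS+2\varepsilon)/(V-\xi)$.*

*Proof.* Apply Lemma 3 and then Lemma 2 with $r=\varepsilon/4$. Extend $F$ to $\mathbb R^n$ with a cutoff supported in $\mathcal A$ and equal to 1 on $K'$, and set $u_{\rm b}=g^{-1}(F-f)$. The errors add to $15r\le4\varepsilon$. Taking $\zeta=0$ gives (9). Taking $\zeta=\xi$ places $\mathcal R(\tau,x)$ within $4\varepsilon$ of the arc in (10). Conversely, $\psi(c\tau,x)$ is within $4\varepsilon$ of $\phi^n(c\tau,x)$, which is reachable by Lemma 1. The last claim follows from Lemma 2(b). ∎

**Remark 2.** By Lemma 1, any law with speed at most $V$ whose nominal flow approximates $\psi$ has reachable sets that come equally close to every point of the arc in (10). The arc is therefore the smallest possible cross section. Also, (9) and (10) bound the deviation from the nominal flow by $\xi\tau+8\varepsilon$, however sensitive $\psi$ is to its initial state.

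### C. Optimal Horizons

Theorem 2 reduces tube design to choosing the pace of an undisturbed flow. Progress that is logarithmic in time keeps the arc uniformly short.

**Theorem 3.** *Let Assumption 1 hold. Let $X_0$ be a smooth field with an exponentially stable equilibrium at the origin. Let $K$ be a compact forward invariant subset of its basin, whose trajectories have length at most $\ell_0$.*

*For every $\delta>0$, there are a smooth memoryless law with $\|f_{\rm cl}\|\le V$, an arbitrarily small robustly invariant ellipsoid $\mathcal C_{\rm B}$ about the origin, and a bound $\delta_{\max}(\tau)\le\delta$ on $\|\phi^d-\phi^n\|$ valid for all $x\in K$ and all $\tau\ge0$. The resulting tube from $x$ stays at distance less than $\delta$ from the $X_0$-trajectory of $x$. Its cross section lies in $\mathcal C_{\rm B}$ at a common time*
$$T\le\frac{\delta}{\kappa(V-\xi)}\,e^{\kappa\ell_0/\delta}. \tag{11}$$

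*Proof.* Choose $Q$ so that $\nu^2$ is a strict Lyapunov function for the linearization of $X_0$. Take $\varepsilon$ small, $\delta'=\delta-13\varepsilon$ and $0<v_0<V$. Let $\lambda(x)$ be the arc length along $X_0$ from $x$ to $\partial\mathcal E_\varepsilon$. On $(K\cup\mathcal E_\varepsilon)\setminus\operatorname{int}\mathcal E_\varepsilon$, define
$$A=e^{\kappa(\ell_0-\lambda)/\delta'}\ge1,\qquad X=\frac{v_0}{A}\,\frac{X_0}{\|X_0\|}.$$
Extend $X$ smoothly with $\|X\|<V$. Since $\dot\lambda=-v_0/A$, its stopped flow satisfies
$$A(\psi(s,x))=\min\{A(x)+\kappa v_0s/\delta',\ e^{\kappa\ell_0/\delta'}\}.$$
Replacing $s$ by $cs$ multiplies this by a factor between 1 and $c$. For $|c-1|\le a$ we have $|\ln c|\le\kappa$, so $\lambda$ changes by at most $\delta'$. Hence $\|\psi(cs,x)-\psi(s,x)\|\le\delta'$, which also holds trivially for $x\in\mathcal E_\varepsilon$. The stopping time is at most
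$$S=\frac{\delta'}{\kappa v_0}\big(e^{\kappa\ell_0/\delta'}-1\big).$$

Apply Theorem 2, and put $\mathcal C_{\rm B}=\mathcal E_{\varepsilon/4}$ and $T=(VS+2\varepsilon)/(V-\xi)$. We may take $\delta_{\max}=\delta'+8\varepsilon$ before time $T$ and $\delta_{\max}=2b$ from then on. The tube stays within $\delta'+12\varepsilon<\delta$ of the trajectory of $X_0$. For small $b$, its cross section at $T$ lies in $\mathcal C_{\rm B}$. Finally, (11) holds for $\varepsilon$ small and $v_0$ close to $V$. ∎

If $K=\mathcal C_{\rm S}$, the bound is uniform as in (2). For small $b$, the set (3) then contains every state whose $X_0$-trajectory satisfies $h\ge\mathcal L_h\delta$. The tightening can thus be made arbitrarily small at a *fixed* disturbance level.

Let $T_\delta(x)$ and $T_{\rm cvx}(x)$ be the infimal horizons of $\delta$-certificates and of convex certificates for $x$, over all backup pairs allowed in Theorem 1.

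**Theorem 4.** *Let Assumption 1 hold, let $\mathcal C_{\rm S}$ and $\mathcal G$ be open, and let $\mathcal C_{\rm S}$ have diameter $D<\infty$. If $0<\ell(x)<\infty$, then*
$$\lim_{\delta\to0}\delta\ln T_\delta(x)=\ell(x)\ln\frac{V}{V-\xi}.$$
*If $2\le N(x)<\infty$, then*
$$\frac{R_0(x)}{V-\xi}\,\rho^{N(x)-2}\le T_{\rm cvx}(x)\le\frac D\xi\,\rho^{N(x)}.$$

*Proof.* The lower bounds follow from Theorem 1.

Given $\ell_0>\ell(x)$, take a simple safe polygon of length less than $\ell_0$ from $x$ to a point of $\mathcal G$. Make that point the origin and round the corners. By a partition of unity, the resulting arc is the closure of a trajectory of a smooth field $X_0$ that equals $-x$ near the origin. Apply Theorem 3 with $K$ equal to this arc and $\delta$ below its distance from the unsafe set. This gives $\limsup\delta\ln T_\delta(x)\le\kappa\ell_0$.

For the second claim, take a safe polygon with $N=N(x)$ segments, ending at the origin in $\mathcal G$. It is simple because $N$ is minimal. Round its corners within balls of small radius $\varepsilon$, and let $Q=I$. Set
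$$s_1=0,\qquad t_j=s_j+2D/V,\qquad s_{j+1}=\rho t_j.$$
Parametrize the arc smoothly, with speed in $(0,V)$, so that it traverses segment $j$ during $[s_j,t_j]$ and stays in the following corner ball during $[t_j,s_{j+1}]$. Let it reach $\partial\mathcal E_\varepsilon$ at time $t_N$. Extend its velocity to a field $X$ as in Theorem 2, and take $K=\{x\}$.

Since $s_{j+1}=\rho t_j$, an interval $[(1-a)\tau,(1+a)\tau]$ meets at most one interval $(s_j,t_j)$. By (10), $\mathcal R(\tau,x)$ lies within $5\varepsilon$ of a single segment. That neighborhood is convex, and it is safe for small $\varepsilon$. We may take $\mathcal T_T=\mathcal E_{\varepsilon/4}\subset\mathcal G$ at
$$T=\frac{Vt_N+2\varepsilon}{V-\xi}=\frac D\xi(\rho^N-1)+\frac{2\varepsilon}{V-\xi},$$
which is at most $D\rho^N/\xi$ for small $\varepsilon$. ∎

## IV. Examples

### A. Double Integrator

The first example of [3] is underactuated, and its safe set is not controlled invariant:
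$$\dot x_1=x_2+d_1,\qquad \dot x_2=u+d_2,\qquad |u|\le1,\qquad \mathcal C_{\rm S}=\{x_1\le0\}.$$
Let $0<\xi<1$ and $\mathcal C_{\rm B}=\{x_1\le0,\ x_2\le-\xi\}$. We shift the velocity threshold of [3] by $\xi$ so that $d_1$ cannot push the state out near the corner. The upper bound below holds for either threshold. In (3), each inequality is tightened by $\delta_{\max}$.

Every approach speed $x_2$ is robustly recoverable far enough from the wall. Yet with $u_{\rm b}=-1$, membership in $\mathcal C_{\rm I}$ requires $x_2\le T-\delta_{\max}(T)$. The Gronwall bound then allows at most $\ln(1/\xi)$. Any valid bound for this law has $\delta_{\max}(T)\ge\xi T^2/2$, and so allows at most $1/(2\xi)$.

Let $v^*(\xi)$ be the supremum of $x_2$ over $\mathcal C_{\rm I}$, taken over all memoryless backup laws, all horizons and all bounds (2).

**Theorem 5.** *For every $\xi\in(0,1)$, $v^*(\xi)\le3\xi^{-1/2}e^{1/(2\xi)}$. There is an absolute constant $c_0>0$ such that $v^*(\xi)\ge c_0\,\xi\,e^{1/(2\xi)}$ for all sufficiently small $\xi$.*

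*Proof.* *Upper bound.* Apply Lemma 1 from $(0,-H)$ with $V=H+T+1$ and $c=1-a$. This gives $\delta_{\max}(T)\ge\xi T(H-T)/(H+T+1)$. Letting $H\to\infty$ yields $\delta_{\max}(T)\ge\xi T$.

Now take a state of $\mathcal C_{\rm I}$ with speed $v$. We may assume $v>2/\xi^2$, since $2/\xi^2$ is below the claimed bound. Let $z(t)$ be its nominal trajectory and $w=-z_2(T)$. Then $T\ge v$, and the terminal condition gives
$$w\ge\delta_{\max}(T)\ge\xi v>2/\xi.$$
Because $\|\dot z\|\le1+|z_2|$, the curve $z(s(t))$ with $\dot s=1-\xi/(1+|z_2(s)|)$ is a disturbed trajectory. Let $\Delta=T-s(T)$ be its final delay. Every smaller delay $\Delta'$ is produced by a smaller disturbance, and it displaces the final position by at least $\Delta'w-\Delta'^2/2$. This exceeds $w$ at $\Delta'=1+2/w$, so $\Delta<1+2/w<1+\xi$.

On $[0,T-\Delta]$, the velocity $z_2$ passes from $v$ to at most $2-w$, and $|\dot z_2|\le1$. Therefore
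$$1+\xi>\Delta\ge\xi\int_0^{T-\Delta}\frac{ds}{1+|z_2(s)|}\ge\xi\ln\big(v(w-1)\big)\ge\xi\ln\frac{\xi v^2}{2}.$$
Hence $v\le\sqrt{2e/\xi}\,e^{1/(2\xi)}$.

*Lower bound.* We cut grooves along the braking parabolas. Let $\xi\le1/14$, $\beta=1-3\xi$ and $y=x_1+x_2^2/(2\beta)$. Take a smooth $\chi$ with $|\chi|\le1$ and $\chi(x_2)=\operatorname{sign}x_2$ for $|x_2|\ge1$. Define
$$u_{\rm b}=-\beta-3\xi\,\chi(x_2)\sin(y/\xi).$$
Then $|u_{\rm b}|\le1$ and $|\dot x_2+\beta|\le4\xi$, so $1-7\xi\le-\dot x_2\le2$. Thus $\mathcal C_{\rm B}$ is robustly invariant, and the strip $|x_2|\le1$ is crossed at most once, in time at most 4. Moreover,
$$\dot y=d_1+\frac{x_2}{\beta}(\dot x_2+\beta). \tag{12}$$

Where $|x_2|\ge1$ and $\sin(y/\xi)=\pm1$, (12) gives $\pm\dot y<0$. On each of the at most two time intervals with $|x_2|\ge1$, the value of $y$ therefore stays within $2\pi\xi$ of its initial value there. On such an interval, $\dot x_2+\beta=\beta(\dot y-d_1)/x_2$. Since $1/x_2$ is monotone with magnitude at most 1, integration by parts gives $|\int\dot y/x_2\,dt|\le4\pi\xi$. Up to time $\tau$, we also have
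$$\left|\int\frac{d_1}{x_2}\,dt\right|\le\frac{\xi}{1-7\xi}\ln(1+2\tau).$$
The strip contributes at most $16\xi$ to $\int(\dot x_2+\beta)\,dt$. Altogether,
$$|x_2(\tau)-x_2(0)+\beta\tau|\le42\xi+\frac{2\xi}{1-7\xi}\ln(1+2\tau),$$
and the logarithmic term is absent for the nominal flow. Subtracting the two velocities and integrating for the positions shows that (2) holds with
$$\delta_{\max}(\tau)=(1+\tau)p(\tau),\qquad p(\tau)=85\xi+\frac{2\xi}{1-7\xi}\ln(1+2\tau).$$

For small $\xi$, choose $T$ with $p(T)=1-5\xi$. Then $\ln(1+2T)=1/(2\xi)-O(1)$. Starting with speed $v=\xi T$, the nominal flow satisfies
$$x_2(T)+\delta_{\max}(T)\le-\xi T+1+37\xi\le-\xi.$$
The position constraints hold when $x_1(0)$ is sufficiently negative. Hence $v^*(\xi)\ge\xi T$. ∎

### B. Motion in a Corridor

Consider $\dot x=u+d$ in the plane, with $\|u\|\le1$ m/s and $\xi=0.1$ m/s. The safe set is a straight corridor 1 m wide, and the state is on its axis, 100 m from $\mathcal G$. Every ball in the corridor has radius at most 0.5 m.

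By Theorem 1(iii), Gronwall and contraction bounds certify nothing beyond 10 m. By (4), any norm ball certificate needs $T\ge2.4\times10^9$ s, which is over 75 years. By (11), $7.5\times10^9$ s suffices. In contrast, a backup that tracks a stored reference at 0.8 m/s with gain $2\ \mathrm{s}^{-1}$ has a tube of radius 5 cm and arrives in about two minutes.

Elongated convex cross sections also avoid the long horizon in a straight corridor. In a winding one, Theorem 4 shows that their horizon grows like $(11/9)^N$.

## V. Conclusions

With bounded closed-loop speed and disturbances in a Euclidean ball, a memoryless backup law needs a horizon exponential in the ratio of distance to tube radius. With convex cross sections, the horizon is exponential in the number of turns. Under Assumption 1, timing error is the only obstruction and both rates are exact. For the double integrator, the same mechanism fixes the exponent of the largest certifiable speed.

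The laws constructed here establish what is possible and are not practical designs. Remark 1 shows that high gain is unavoidable for thin tubes in a bounded safe set, and we make no claim about feasibility of the associated quadratic programs. Exact rates for general underactuated systems remain open. The lower bounds do not cover backups that use a clock or a stored reference, enclosures that follow the whole nominal path, or disturbance models that exclude pushes along the flow. Those are the natural routes to long-range certification.

## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, vol. 62, no. 8, 2017.

[2] T. Gurriet, M. Mote, A. Singletary, P. Nilsson, E. Feron, and A. D. Ames, "A scalable safety critical control framework for nonlinear systems," *IEEE Access*, vol. 8, 2020.

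[3] D. E. J. van Wijk, S. Coogan, T. G. Molnar, M. Majji, and K. L. Hobbs, "Disturbance-robust backup control barrier functions: Safety under uncertain dynamics," arXiv:2409.07700, 2024.

[4] D. E. J. van Wijk et al., "Uncertainty estimators for robust backup control barrier functions," arXiv:2503.15734, 2025.

[5] D. E. J. van Wijk et al., "Output feedback backup control barrier functions: Safety guarantees under input bounds and state estimation error," arXiv:2604.19893, 2026.

[6] E. Daş, D. E. J. van Wijk, T. G. Molnar, A. D. Ames, and J. W. Burdick, "Robust adaptive backup control barrier functions," arXiv:2607.20842, 2026.

[7] M. Abate and S. Coogan, "Enforcing safety at runtime for systems with disturbances," *IEEE Conf. Decision and Control*, 2020.

[8] D. E. J. van Wijk et al., "Generalizations of backup control barrier functions: Expansion and adaptation for input-bounded safety-critical control," arXiv:2603.18450, 2026.

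[9] J. Chun et al., "Backup control barrier function synthesis using sum-of-squares reachability," arXiv:2608.27916, 2026.

[10] D. Q. Mayne, M. M. Seron, and S. V. Raković, "Robust model predictive control of constrained linear systems with bounded disturbances," *Automatica*, vol. 41, no. 2, 2005.

[11] D. R. Agrawal, R. Chen, and D. Panagou, "gatekeeper: Online safety verification and control for nonlinear systems in dynamic environments," *IEEE Trans. Robotics*, vol. 40, 2024.

[12] V. Utkin and J. Shi, "Integral sliding mode in systems operating under uncertainty conditions," *IEEE Conf. Decision and Control*, 1996.

[13] S. Yu. Pilyugin, *Shadowing in Dynamical Systems*. Springer, 1999.

[14] I. R. Manchester and J.-J. E. Slotine, "Transverse contraction criteria for existence, stability, and robustness of a limit cycle," *Systems & Control Letters*, vol. 63, 2014.

[15] M. Gromov, *Partial Differential Relations*. Springer, 1986.

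[16] G. Menon, "Gradient systems with wiggly energies and related averaging problems," *Archive for Rational Mechanics and Analysis*, vol. 162, 2002.

[17] F. Ancona and A. Bressan, "Patchy vector fields and asymptotic stabilization," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 4, 1999.
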